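\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,geometry,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\setlist[enumerate]{label=(\roman*)}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Order}[1]{\mathrm{O}(#1)}
\newcommand{\eps}{\varepsilon}

\title{Sharp Limits of Function-Dependent Time-Rescaling\\ for Heavy-Ball ODEs in One Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\allowdisplaybreaks

\begin{document}
\maketitle

\begin{abstract}
The essential convergence rate of Ushiyama, Sato, and Matsuo measures an optimization ODE on a time scale fixed by the spectral radius of its Jacobian. They suggested that a time scale adapted to each objective might improve the rate of the one-dimensional accelerated gradient ODE from $n^{-2}$ to $n^{-3}$. We settle this question for exact trajectories, with $n$ the integral of the spectral radius along the trajectory. On smooth convex functions of one variable with $\nu$-H\"older second derivative, $0\le\nu\le1$, the worst-case rate is $\Theta(n^{-(2+\nu)})$, and a single function shows that the exponent is sharp. The suggested rate thus holds for $\nu=1$ and fails for every $\nu<1$. In the same setting, we find the best heavy-ball ODE among all continuous nonnegative dampings. The optimal exponent is $5+3\nu$, attained by a damping of order $t^{-(4+3\nu)/(6+3\nu)}$, and it rises to $6+3\nu$ if the damping may depend on $n$. In two or more dimensions the optimal exponent is $2$.
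\end{abstract}

\section{Introduction}
Ordinary differential equations (ODEs) are widely used as models of optimization methods. The standard example is the heavy-ball family
\begin{equation}\label{hb}
 \ddot x(t)+a(t)\dot x(t)+\nabla f(x(t))=0,\qquad x(0)=x_0,\quad \dot x(0)=0 .
\end{equation}
For $a(t)=3/t$ it is the limit of Nesterov's accelerated gradient method (AGM), and it satisfies $f(x(t))-f^\star=\Order{1/t^2}$ for convex $f$~\cite{SBC16}.

A rate in $t$ can be changed at will by rescaling time. Ushiyama, Sato, and Matsuo~\cite{USM25} remove this freedom by appealing to linear stability: an explicit method needs steps of size $\Order{1/\rho}$, where $\rho$ is the spectral radius of the Jacobian. Their \emph{essential convergence rate} is the rate on a time scale for which the largest asymptotic value of $\rho$ over a class of objectives is $1$. On smooth convex functions, the essential rate of the AGM ODE is $\Order{1/t^2}$.

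This definition uses one time scale for the whole class. In \cite[Section~5.2]{USM25}, the authors observe for $d=1$ that their slow examples and their stiff examples are different functions. The function $|x|^c$ with large $c$ converges at nearly the worst rate, but its Jacobian tends to zero. A quadratic keeps the Jacobian large, but converges at the rate $1/t^3$. They therefore raise the possibility that step sizes depending on $f$ give the rate $\Order{1/k^3}$ after $k$ steps. The question is whether one trajectory can be both slow and stiff.

We answer it by giving every trajectory its own essential time $N(t)=\int_1^t\rho$. Let $W(n)$ be the worst objective gap of the exact solution once $N(t)\ge n$. The worst case is taken over convex functions of one variable with $f''\le1$ and $\nu$-H\"older $f''$, where $\nu=0$ means continuity only, and over initial points within distance $1$ of a minimizer. We prove that $W(n)=\Theta(n^{-p})$ with the following exponents.
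\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lccc}
\hline
Damping & $p$ & $\nu=0$ & $\nu=1$\\ \hline
$3/t$ (AGM) & $2+\nu$ & $2$ & $3$\\
$r/t$, $r\ge3$ & $2r(2+\nu)/(r+3)$ & $4r/(r+3)$ & $6r/(r+3)$\\
best $a\ge0$ chosen for each $n$ & $6+3\nu$ & $6$ & $9$\\ \hline
\end{tabular}
\end{center}
For one damping used at all $n$, the best possible bound is $\Order{n^{-(5+3\nu)}}$. It is attained by a damping of order $t^{-2/3}$ when $\nu=0$, and of order $t^{-7/9}$ when $\nu=1$.

Among these classes, the suggested cubic rate for AGM therefore holds exactly for Lipschitz $f''$. Without a H\"older condition, adapting the time scale does not improve the worst-case order at all. The results also identify the best member of the family~\eqref{hb}, as the introduction of~\cite{USM25} asks, for this measure of efficiency and $d=1$. It is not the AGM ODE.

\paragraph{Comparison with earlier work}
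The letter~\cite{USM22} normalizes $\rho$ along one fixed trajectory, and \cite{USM25} normalizes it over a class. We use the first normalization and then take the worst case. Muehlebach and Jordan~\cite{MJ20} prove lower bounds for time-normalized autonomous ODEs by linearizing at a nondegenerate minimizer. Our bounds concern degenerate minimizers and time-dependent damping.

Much is known in the original time $t$. Sharp rates for power-like objectives are given in~\cite{ACPR18,ADR19}, and general dampings are treated in~\cite{AC17}. Our Lyapunov functions are of the kind used in those papers. Slow convergence on one fixed objective is shown in~\cite{SW23,R26,Y26}, and the idea of placing slow phases at widely separated scales, which we use in Appendix~\ref{app}, appears in~\cite{SW23,Y26}. These results do not account for the stiffness accumulated along the trajectory. Our hard instances are variants of the Huber function, a familiar worst case since~\cite{DT14}. Lower bounds for discrete methods that do not know the horizon are proved in~\cite{TFZH26,VG26}. In particular, \cite{VG26} plays two Huber instances against each other through a scalar recursion, and our Lemma~\ref{lem:rec} has a similar structure.

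\paragraph{Organization}
Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:main} states the theorems and proves the general lower and upper bounds. Section~\ref{sec:ex} applies them to specific dampings. Section~\ref{sec:disc} discusses the scope of the results, and Section~\ref{sec:con} concludes. The single-function example is constructed in Appendix~\ref{app}.

\section{Preliminary}\label{sec:pre}
\subsection{Problem setting and notations}
Except in Section~\ref{sec:disc}, the dimension is $d=1$. Fix $\nu\in[0,1]$ and put $q=2+\nu$. Let $\F_\nu$ be the set of convex $C^2$ functions $f\colon\RR\to\RR$ that have a minimizer and satisfy
\[
 f''(x)\le1,\qquad |f''(x)-f''(y)|\le|x-y|^\nu\qquad(x\ne y).
\]
For $\nu=0$ the second condition is automatic. An \emph{instance} is a pair $(f,x_0)$ with $f\in\F_\nu$ and $|x_0-x^\star|\le1$ for some minimizer $x^\star$. We normalize $f^\star=0$ and, outside Appendix~\ref{app}, $x^\star=0$.

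A \emph{damping} is a continuous function $a\colon(0,\infty)\to[0,\infty)$. To allow a singularity at $t=0$, we read~\eqref{hb} as
\begin{equation}\label{volterra}
 \dot x(t)=-\int_0^t\exp\Bigl(-\int_s^ta\Bigr)f'(x(s))\dd s,\qquad x(0)=x_0 .
\end{equation}
The kernel lies in $[0,1]$. By Picard iteration and Gronwall's inequality, the solution exists, is unique, and depends continuously on uniform perturbations of $f'$ over bounded time intervals. The energy satisfies
\begin{equation}\label{energy}
 E=f(x)+\tfrac12\dot x^2,\qquad -2aE\le\dot E=-a\dot x^2\le0,\qquad E(0)\le\tfrac12 .
\end{equation}
We write $A(t)=\int_1^ta$ for $t\ge1$, and $A(t)=0$ for $t<1$.

The letters $c,C$ denote positive constants that may change from line to line. We write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ if also $Y\lesssim X$. Unless stated otherwise, constants depend only on $\nu$ and, when $a=r/t$, on $r$.

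\subsection{Essential time of a trajectory}
The Jacobian of~\eqref{hb}, written as a system for $(x,\dot x)$, has characteristic polynomial $z^2+a(t)z+f''(x(t))$. Its spectral radius $\rho(t)$ therefore satisfies
\begin{equation}\label{rho}
 \max\bigl\{a/2,\sqrt{f''(x)}\bigr\}\le\rho\le\max\bigl\{a,\sqrt{f''(x)}\bigr\}.
\end{equation}

\begin{definition}
The \emph{essential time} of a trajectory is $N(t)=\int_1^t\rho(s)\dd s$ for $t\ge1$, and $N(t)=0$ for $t<1$. The \emph{instance-wise essential convergence rate} of a damping $a$ is
\[
 W_a(n)=\sup\{\,f(x(t))-f^\star : (f,x_0)\text{ is an instance and }N(t)\ge n\,\}.
\]
\end{definition}

The integral starts at $t=1$ to avoid the singularity of $r/t$. A time-rescaling $\alpha$ of the first-order system multiplies $\rho$ by $\dot\alpha$, so increments of $N$ are invariant. If $\rho>0$ and $N$ itself is used as the time variable, the spectral radius is identically $1$. This is the normalization of~\cite{USM25} applied to one instance, and in that cost model $N$ plays the role of the number of steps. The function $W_a$ is the smallest nonincreasing rate that holds for all instances, each on its own time scale.

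For AGM, \cite{USM25} uses the variables $(x,x+t\dot x/2)$, which give the polynomial $z^2+(2/t)z+f''(x)$. This changes $\rho$ by a bounded factor and does not affect our results.

\section{Instance-wise essential convergence rate}\label{sec:main}
An informal example explains the exponents. Let $f$ have slope $\pm\eps$ outside a core of width $w$, and curvature of order $w^\nu$ inside it. This is the largest curvature that the H\"older condition allows, and it gives $\eps\approx w^{1+\nu}$.

Starting at $x_0=1$, the AGM trajectory reaches the core at $t\approx\eps^{-1/2}$. It then oscillates as it would for $\eps|x|$, with amplitude about $1/(\eps t^2)$. The amplitude falls to $w$ only at $t\approx w^{-q/2}$. From then on the trajectory spends a fixed fraction of its time where $\rho\approx w^{\nu/2}$. Hence $N\approx1/w$ while the gap is still $w^q\approx N^{-q}$. The trajectory is first slow and then stiff, and the stiff phase inherits the delay.

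Stronger damping removes the oscillation sooner, but it lengthens the initial descent and contributes to $\rho$ itself. The following theorems make this trade-off exact.

\begin{theorem}\label{thm:agm}
Let $a(t)=r/t$ with $r\ge3$, and put $p_r=2r(2+\nu)/(r+3)$.
\begin{enumerate}
\item $W_a(n)\asymp n^{-p_r}$ for $n\ge1$.
\item For every positive nondecreasing function $\psi$ with $\psi(n)\to\infty$, there is one instance such that
\[
 \limsup_{t\to\infty}\ \psi(N(t))\,N(t)^{p_r}\bigl(f(x(t))-f^\star\bigr)=\infty .
\]
\end{enumerate}
\end{theorem}

For $r=3$ and $\nu<1$, part (ii) excludes the rate $\Order{N^{-3}}$ even with constants that depend on $f$. For $\nu=0$, the dampings $r/t$ with $r\ge3$ achieve the cubic rate if and only if $r\ge9$.

\begin{theorem}\label{thm:any}
Put $p=5+3\nu$ and $\theta=(4+3\nu)/(6+3\nu)$.
\begin{enumerate}
\item There is $c>0$ such that every damping satisfies $\limsup_{n\to\infty}n^pW_a(n)\ge c$.
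\item The damping $a(t)=5(1+t)^{-\theta}$ satisfies $W_a(n)\lesssim n^{-p}$ for $n\ge1$.
\item Every damping with $W_a(n)=\Order{n^{-p}}$ satisfies $A(t)=\Theta(t^{1-\theta})$ as $t\to\infty$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:hor}
For $n\ge1$, we have $\inf_aW_a(n)\asymp n^{-(6+3\nu)}$, where the infimum is over all dampings.
\end{theorem}

The lower bounds in these two theorems need no monotonicity of $a$. They cover, for example, dampings that vanish on long intervals and imitate restarts by short pulses. We prove them next, together with Theorem~\ref{thm:any}(iii). The remaining claims are proved in Section~\ref{sec:ex} and Appendix~\ref{app}.

\subsection{Lower bounds for arbitrary damping}
Let $h$ be the even function with $h(0)=h'(0)=0$ such that $h''(y)=\frac23\sin^2(\pi(|y|-1)/3)$ for $1\le|y|\le4$, and $h''(y)=0$ otherwise. It vanishes exactly on $[-1,1]$. Moreover $0\le h''\le1$, $|h'''|\le1$, and $h'=1$ on $[4,\infty)$. For $0<w\le1$, put
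\[
 \varphi_w(x)=w^qh(x/w).
\]
Since $|\varphi_w''(x)-\varphi_w''(y)|\le w^\nu\min\{1,|x-y|/w\}$, we have $\varphi_w\in\F_\nu$. With $\eps=w^{1+\nu}$,
\begin{equation}\label{phi}
 |\varphi_w'|\le\eps,\qquad \eps|x|-4w^q\le\varphi_w(x)\le x\varphi_w'(x)\le\eps|x| .
\end{equation}

The first lemma says that a trajectory of energy $w^q$ stays stiff until the damping has had time to act.

\begin{lemma}\label{lem:core}
Let $x$ solve $\ddot x+a\dot x+\varphi_w'(x)=0$ on $[s,s+\Delta]$, with $E(s)=w^q$ and $\int_s^{s+\Delta}a\le1$. If $m=w^{\nu/2}\Delta$ exceeds an absolute constant, there is $t\in[s,s+\Delta]$ with
\[
 \varphi_w(x(t))\gtrsim w^q,\qquad \int_s^t\sqrt{\varphi_w''(x)}\gtrsim m .
\]
\end{lemma}
\begin{proof}
Put $y=x/w$ and use the time $w^{\nu/2}(t-s)\in[0,m]$. Then $\ddot y+\tilde a\dot y+h'(y)=0$ with $\int\tilde a\le1$. By~\eqref{energy}, the energy $h(y)+\dot y^2/2$ stays in $[\e^{-2},1]$, so $|y|\le5$ and $\dot y^2\le2$. Integrating the derivatives of $y\dot y$ and $h'(y)\dot y$ over either half of $[0,m]$ gives
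\[
 \int\dot y^2=\int yh'(y)+\Order{1},\qquad \int h''(y)\dot y^2=\int h'(y)^2+\Order{1}.
\]
Since $h(y)\le yh'(y)\le5|h'(y)|$, the first identity yields $\e^{-2}m/2\le\frac{15}2\int|h'(y)|+\Order{1}$. For large $m$, the Cauchy--Schwarz inequality then gives $\int h'(y)^2\gtrsim m$ on each half. On the first half, the second identity gives $2\int\sqrt{h''(y)}\ge\int h''(y)\dot y^2\gtrsim m$. The second half contains a time at which $h(y)\ge h'(y)^2/2\gtrsim1$. Scaling back proves the claim.
\end{proof}

Fix any damping. Let $t_j$ be the first time $t\ge1$ with $A(t)=j$, so $t_0=1$, and let $t_j=\infty$ if there is none. For $j$ with $t_j<\infty$, define
\[
 \Delta_j=t_{j+1}-t_j,\qquad S_j=1+\sum_{i=0}^{j-1}\Delta_i^2,\qquad u_j=S_j^{1/(1+\nu)},\qquad m_j=u_j^{-\nu/2}\Delta_j .
\]

\begin{lemma}\label{lem:rec}
For every $j$ with $t_j<\infty$, the following hold.
\begin{enumerate}[label=(\alph*)]
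\item $W_a(j/2)\ge c\,u_j^{-(1+\nu)}$.
\item $W_a(cm)\ge c\,u_j^{-q}$ for every real $m$ with $C\le m\le m_j$.
\item $u_0=1$ and $u_{j+1}\le u_j+m_j^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider the instance $(\varphi_w,1)$. Put $t_{-1}=0$ and $\Delta_{-1}=1$. If $s\in[t_i,t_{i+1}]$ and $t\in[t_l,t_{l+1}]$ with $s\le t$, the kernel in~\eqref{volterra} is at most $\e^{1-(l-i)}$. Hence
\[
 |x(t_j)-1|\le w^{1+\nu}\sum_{-1\le i\le l<j}\e^{1-(l-i)}\Delta_i\Delta_l\le5w^{1+\nu}S_j .
\]
Choose $w=w_j$ with $w_j^{1+\nu}=1/(100S_j)$. Then $w_j\le1/10$, and~\eqref{phi} gives $\varphi_{w_j}(x(t_j))\ge w_j^{1+\nu}/2$. Since $N(t_j)\ge j/2$ by~\eqref{rho}, this proves (a).

For $w=w_j$ we have just shown $E(t_j)>w^q$. For $w=1$ the trajectory is constant, and $E(t_j)=0<w^q$. By continuity, some $w\in(w_j,1)$ gives $E(t_j)=w^q$. Apply Lemma~\ref{lem:core} to this instance with $s=t_j$ and $\Delta=mu_j^{\nu/2}\le\Delta_j$. As $w\ge1/(100u_j)$, we obtain (b). Part (c) follows from the concavity of $S\mapsto S^{1/(1+\nu)}$.
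\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:hor}]
Let $J=\lceil2n\rceil$ and let $M$ be a large constant. If $m_j\le Mn$ for all $j<J$, then (c) gives $u_J\lesssim n^3$, and (a) gives $W_a(n)\gtrsim n^{-3(1+\nu)}\ge n^{-3q}$. Otherwise, take the first $j<J$ with $m_j>Mn$. Again $u_j\lesssim n^3$, and (b) with $m=Mn$ gives $W_a(n)\gtrsim n^{-3q}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}(i) and (iii)]
Suppose that $W_a(n)\le\eta n^{-p}$ for all large $n$. By (b), all $m_j$ are finite, and hence so are all $t_j$. For large $j$, part (a) gives
\begin{equation}\label{Slow}
 S_j\gtrsim j^p/\eta .
\end{equation}
In particular $u_j\to\infty$, so (b) gives $m_j\lesssim(\eta u_j^q)^{1/p}$ for large $j$. Since $p=2q+1+\nu$, concavity and (c) yield
\[
 u_{j+1}^{(1+\nu)/p}-u_j^{(1+\nu)/p}\le u_j^{-2q/p}m_j^2\lesssim\eta^{2/p}.
\]
Thus $S_j\lesssim\eta^2j^p$ for large $j$. Comparison with~\eqref{Slow} gives $\eta^3\gtrsim1$, which proves (i).

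For (iii), let the constants depend on $a$. We have shown $S_j\asymp j^p$ and
\[
 \Delta_j\lesssim u_j^{q/p+\nu/2}=S_j^{(p-1)/(2p)}\lesssim j^{(p-1)/2}\qquad(j\ge1).
\]
Summation gives $t_j\lesssim j^{(p+1)/2}$. Conversely, $j^p\lesssim S_j\lesssim j^{(p-1)/2}t_j$. Hence $t_j\asymp j^{(p+1)/2}$, and the claim follows from $1-\theta=2/(p+1)$.
\end{proof}

\subsection{Upper bounds}\label{sec:upper}
Write $\ell=1/a$. In this subsection, $\ell$ is Lipschitz on $[0,\infty)$ with $0\le\dot\ell\le1/3$ almost everywhere, and it is of one of two types.
\begin{description}
\item[Type I.] $\ell(t)=t/r$ with $r\ge3$. We put $\gamma=(r+3)/(2r)$ and $\Psi(w)=w^{-\gamma}$.
\item[Type II.] $\ell(0)=1/5$, $\ell(t)\le(1+t)^{11/12}$, and $\ell(t)/(1+t)^{3/2}$ is nonincreasing. In addition, with $B(t)=(1+t)\ell(t)$, we have $\ell(t)\le\Phi(B(t))$ for a function
\[
 \Phi(B)=b_1B^{\kappa_1}+b_2B^{\kappa_2},\qquad b_i\ge0,\qquad \frac{\nu}{2+2\nu}<\kappa_i<1 .
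\]
We put $\Psi(w)=w^{\nu/2}\Phi(w^{-1-\nu})$. Constants may depend on the $\kappa_i$, but not on the $b_i$ or otherwise on $\ell$.
\end{description}
In both cases $\Psi$ is a nonnegative combination of negative powers of $w$. Let $T_\delta=\inf\{t\ge0:E(t)\le\delta\}$.

\begin{proposition}\label{prop}
For every instance and $0<\delta\le1/4$,
\[
 N(T_\delta)\lesssim A(T_\delta)+\Psi(\delta^{1/q})+\log^{19}(1/\delta).
\]
Moreover, $T_\delta\lesssim\delta^{-1/2}$ for Type I, and $B(T_\delta)\lesssim1/\delta$ for Type II.
\end{proposition}

The proof splits the trajectory into dyadic energy levels. Lemma~\ref{lem:sturm} bounds the stiffness of a level by its number of oscillations. Lemma~\ref{lem:hit} bounds how late a level can occur, and this controls the number of oscillations. We start with energy estimates. The function $V$ below is that of~\cite{AC17}.

\begin{lemma}\label{lem:lyap}
For every instance, the following hold.
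\begin{enumerate}
\item $|x|\lesssim1$, $\ell^2E\lesssim1$, and $t\,\ell(t/2)E(t)\lesssim1$.
\item If $x^2\le\ell^2E$ on $[s,t]$, then $E(t)\lesssim E(s)\exp(-c\int_s^ta)$.
\item If $\eps>0$, $\eps|x|\le E$, and $\eps^2\ell^2\le E$ on $[s/2,s]$, then $\eps s\,\ell(s/2)\lesssim1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Gamma(t)=\int_t^\infty\exp(-\int_t^sa)\dd s$. From $\ell(t)\le\ell(s)\le\ell(t)+(s-t)/3$ for $s\ge t$, we get $\ell\le\Gamma\le\frac32\ell$. Hence $\dot\Gamma=a\Gamma-1\le1/2$. Put
\[
 v=x+\Gamma\dot x,\qquad V=\tfrac12v^2+\Gamma^2f(x).
\]
Then $\dot v=-\Gamma f'(x)$ and, by convexity,
\begin{equation}\label{V}
 \dot V=\Gamma\bigl(2\dot\Gamma f(x)-xf'(x)\bigr)\le\Gamma\bigl(f(x)-xf'(x)\bigr)\le0 .
\end{equation}
So $V\lesssim1$. Since $\Gamma\dot x=v-x$, we have $|x|\le\max\{|x_0|,\sup|v|\}\lesssim1$, and then $\ell^2E\lesssim1$.

Next, put $H=x\dot x+x^2/(2\ell)+\frac32\ell E$. The form $XY+\frac12X^2+\frac34Y^2$ is positive definite, so $H\asymp x^2/\ell+\ell E$. Also
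\[
 \dot H=-\tfrac12\dot x^2-xf'(x)-\frac{\dot\ell x^2}{2\ell^2}+\tfrac32\dot\ell E\le-\tfrac12E .
\]
Therefore $tE(t)/4\le H(t/2)\lesssim1/\ell(t/2)$, which completes (i). In (ii), we have $H\asymp\ell E$, so $\dot H\le-caH$. The claim follows because $\ell$ is nondecreasing. In (iii), we have $H\lesssim E^2/(\eps^2\ell)$, so the derivative of $\sqrt H$ is at most $-c\eps\sqrt\ell$. Integrate over $[s/2,s]$ and use $H(s/2)\lesssim1/\ell(s/2)$.
\end{proof}

We record one further fact for each type. For Type I and $\beta\in\{1,2\}$, put $\mu=2r/(\beta+2)$ and $K_\beta=E+\mu x\dot x/t$. Direct differentiation gives
\begin{equation}\label{K}
 t\dot K_\beta=-\beta\mu K_\beta+\mu\bigl(\beta f(x)-xf'(x)\bigr)+\mu(\beta\mu-r-1)\frac{x\dot x}{t}.
\end{equation}
For Type II and $s\le t$,
\begin{equation}\label{slow}
 \int_s^ta\ge12\bigl((1+t)^{1/12}-(1+s)^{1/12}\bigr).
\end{equation}

\begin{lemma}\label{lem:hit}
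Let $0<w\le1\le y<\infty$ and $\eps=w^{1+\nu}/y$. If $\eps|x|\le E$ on $[0,T]$ and $E(T)\ge w^q$, then
\[
 w^{\nu/2}\ell(T)\lesssim y^{1-c}\,\Psi(w).
\]
\end{lemma}
\begin{proof}
\emph{Type I.} Since $t^2E\lesssim1$, we have $|x\dot x|/t\lesssim E/(\eps t^2)$ on $(0,T]$. Let $s=M\eps^{-1/2}$ with a large constant $M$. If $T\ge s$, then on $[s,T]$ we have $K_1\asymp E$, and~\eqref{K} gives
\[
 t\dot K_1\le\bigl(-2r/3+C(s/t)^2\bigr)K_1 .
\]
Hence $E(T)\lesssim s^{-2}(s/T)^{2r/3}\lesssim\eps(\eps T^2)^{-r/3}$. If $T<s$, the same bound follows from $E(T)\lesssim T^{-2}$ and $r\ge3$. Since $E(T)\ge\eps yw$, we get $T\lesssim\eps^{-1/2}(yw)^{-3/(2r)}$. This is $w^{\nu/2}T\lesssim y^{1-\gamma}w^{-\gamma}$.

\emph{Type II.} Let $s$ be the first time in $[0,T]$ with $E\le\eps^2\ell^2$, or $s=T$ if there is none. Then $\eps B(s)\lesssim1$. This is trivial for $s\le1$, and otherwise it follows from Lemma~\ref{lem:lyap}(iii) and $\ell(s)\le2^{3/2}\ell(s/2)$.

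If $s<T$, then $x^2\le E^2/\eps^2\le\ell^2E$ on $[s,T]$, so Lemma~\ref{lem:lyap}(ii) gives
\[
 \eps^2\le w^q\le E(T)\lesssim\eps^2\ell(s)^2\exp\Bigl(-c\int_s^Ta\Bigr).
\]
Thus $\int_s^Ta\lesssim\log(2+s)$, and~\eqref{slow} gives $1+T\lesssim1+s$. In either case $B(T)\lesssim1/\eps$. Therefore $\ell(T)\lesssim\Phi(yw^{-1-\nu})\le y^{\max\kappa_i}\Phi(w^{-1-\nu})$.
\end{proof}

The next lemma uses the Riccati substitution of Sturm theory (cf.~\cite[Chapter~XI]{H64}). Note that the zeros of $\dot x$ are simple while $E>0$, since at such a zero $f(x)>0$ and so $\ddot x=-f'(x)\ne0$.

\begin{lemma}\label{lem:sturm}
Let $J\subset(0,\infty)$ be a compact interval on which $E>0$ and $f''(x)\le\lambda$. Let $Z$ be the number of zeros of $\dot x$ in $J$. For $0<\xi\le\sqrt\lambda$,
\[
 \int_J\sqrt{f''(x)}\le\int_Ja+\xi|J|+(Z+1)\Bigl(4+2\log\frac{\sqrt\lambda}{\xi}\Bigr).
\]
\end{lemma}
\begin{proof}
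Away from the zeros of $\dot x$, the function $z=-f'(x)/\dot x$ satisfies $f''(x)+z^2=-\dot z+az$. Put
\[
 \chi(z)=\min\bigl\{(\xi^2+z^2)^{-1/2},\ \sqrt\lambda\,(\xi^2+z^2)^{-1}\bigr\}.
\]
Each of the two entries, multiplied by $f''(x)+z^2+\xi^2$, is at least $\sqrt{f''(x)}$. Since $|z|\chi\le1$ and $\xi\chi\le1$, it follows that
\[
 \sqrt{f''(x)}\le\chi(z)\bigl(-\dot z+az+\xi^2\bigr)\le-\chi(z)\dot z+a+\xi .
\]
The zeros divide $J$ into at most $Z+1$ intervals. On each of them, the integral of $-\chi(z)\dot z$ is at most $\int_\RR\chi$. Splitting this integral at $|z|=\xi$ and $|z|=\sqrt\lambda$ bounds it by $4+2\log(\sqrt\lambda/\xi)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
The bounds on $T_\delta$ follow from Lemma~\ref{lem:lyap}(i). In particular $T_\delta\lesssim1/\delta$. By~\eqref{rho}, it remains to bound the integral of $\sqrt{f''(x)}$ over $[1,T_\delta]$, and we may assume $T_\delta>1$.

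Put $w_\delta=\delta^{1/q}$. Let $w_0=(f''(0)/4)^{1/\nu}$ if $\nu>0$, and $w_0=0$ if $\nu=0$. Below the scale $w_0$, the function $f$ is nearly quadratic. We treat the energies above and below $w_0^q$ separately.

\smallskip
\emph{Step 1: energies above $\max\{\delta,w_0^q\}$.}
Consider the $\Order{\log(1/\delta)}$ levels $w$ with $w^q=2^i\max\{\delta,w_0^q\}\le E(0)$, $i\ge0$, and the intervals
\[
 I=\{t\ge1:w^q\le E(t)\le2w^q\}.
\]
They overlap only at endpoints, since $E$ decreases strictly while it is positive. Fix a nonempty $I$, and let $T$ be its right endpoint.

Write the length of the interval $\{f\le w^q\}$ as $yw$, where $y=\infty$ is allowed. Since $w\ge w_0$, we have $f''(x)\le5\max\{w,|x|\}^\nu$. Thus $f\le w^q$ on $[-w/2,w/2]$, and $y\ge1$. Put
\[
 \eps=w^{1+\nu}/y,\qquad \omega=w^{\nu/2}/y=\eps w^{-q/2}.
\]
On $[0,T]$, convexity gives $f(xw^q/E)\le w^q$, and hence $\eps|x|\le E$. In particular, if $y<\infty$, then $|x|\le2yw$ and $f''(x)\le10yw^\nu$ on $I$.

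Let $J\subset I$ be a compact interval with right endpoint $t$, and put $A_J=\int_Ja$. At consecutive zeros of $\dot x$ in $J$, the signs of $f'(x)$ are opposite and $f(x)\ge w^q$. The trajectory therefore crosses all of $\{f\le w^q\}$ between them. By~\eqref{energy},
\[
 \int_J|\dot x|\le\Bigl(\int_Ja\dot x^2\Bigr)^{1/2}\Bigl(\int_J\ell\Bigr)^{1/2}\le w^{q/2}\ell(t)\sqrt{A_J}.
\]
So the number of zeros in $J$ satisfies
\begin{equation}\label{Z}
 Z\le1+\omega\ell(t)\sqrt{A_J}.
\end{equation}
This also holds for $y=\infty$, when $Z\le1$.

Split $I$ into the intervals $I'$, where $\eps^2\ell^2\le E$, and $I''$, where $\eps^2\ell^2\ge E$. On $I'$ we have $\omega\ell\le\sqrt2$. Lemma~\ref{lem:sturm} with $\lambda=1$ and $\xi=1/(1+T_\delta)$ gives
\[
 \int_{I'}\sqrt{f''(x)}\lesssim A_{I'}+\bigl(1+\sqrt{A_{I'}}\bigr)\log(1/\delta)\lesssim A_{I'}+\log^2(1/\delta).
\]
If $I''$ is nonempty, then $y<\infty$ and $\omega\ell(T)\ge1$. On $I''$ we have $x^2\le\ell^2E$, so Lemma~\ref{lem:lyap}(ii) gives $A_{I''}\lesssim1$. Hence $|I''|\lesssim\ell(T)$, and $Z+1\lesssim\omega\ell(T)$ by~\eqref{Z}. Lemma~\ref{lem:sturm} with $\lambda=10yw^\nu$ and $\xi=\omega$, followed by Lemma~\ref{lem:hit}, gives
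\[
 \int_{I''}\sqrt{f''(x)}\lesssim\omega\ell(T)\log(2y)\lesssim y^{-c}\log(2y)\,\Psi(w)\lesssim\Psi(w).
\]
The terms $\Psi(w)$ sum geometrically over the levels. The total contribution of Step~1 is thus $\lesssim A(T_\delta)+\log^3(1/\delta)+\Psi(w_\delta)$.

\smallskip
\emph{Step 2: energies below $w_0^q$.}
This step is needed only if $w_\delta<w_0$, and then $\nu>0$. Put $\Omega=w_0^{\nu/2}$ and $s_0=T_{w_0^q}$. On $[-w_0,w_0]$ we have $3\Omega^2\le f''\le5\Omega^2$, so $\{f\le w_0^q\}\subset[-w_0,w_0]$. Consequently,
\begin{equation}\label{quad}
 \Omega^2x^2\le E,\qquad f''(x)\le5\Omega^2\qquad(t\ge s_0).
\end{equation}
If $s_0>0$, convexity gives $w_0^{1+\nu}|x|\le E$ on $[0,s_0]$. Lemma~\ref{lem:hit} with $y=1$ then yields
\begin{equation}\label{s0}
 \Omega\,\ell(s_0)\lesssim\Psi(w_0).
\end{equation}
If $s_0=0$, this bound follows directly from the definition of $\Psi$.

For Type I, let $s_1=Mw_0^{-\gamma}/\Omega$ with a large constant $M$. Then $s_1\ge s_0$ and $\Omega\ell(s_1)\ge1$. For $t\ge s_1$, \eqref{quad} and Lemma~\ref{lem:lyap}(ii) give $E(t)\lesssim w_0^q(s_1/t)^c$. The H\"older condition and~\eqref{quad} now give
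\[
 |2f(x)-xf'(x)|\le|x|^q\le E\,(E/w_0^q)^{\nu/2},\qquad \frac{|x\dot x|}{t}\le\frac{\sqrt2\,s_1}{Mt}E .
\]
So $K_2\asymp E$, and~\eqref{K} gives $t\dot K_2\le(-r+C(s_1/t)^c)K_2$. Hence $E(t)\lesssim w_0^q(s_1/t)^r$ for $t\ge s_1$. Since $q/r\le3/r\le\gamma$, the contribution of this step is at most
\[
 \sqrt5\,\Omega T_\delta\lesssim w_0^{-\gamma}(w_0/w_\delta)^{q/r}\le w_\delta^{-\gamma}.
\]

For Type II, let $s_1$ be the first time $t\ge s_0$ with $\Omega\ell(t)\ge1$, possibly $\infty$. On $[s_0,s_1)$ we have $\sqrt{f''(x)}\le\sqrt5\,a$, which contributes $\lesssim A(T_\delta)$. Suppose $s_1<T_\delta$, and put $\Lambda=1+\log(w_0/w_\delta)$. By~\eqref{s0}, $\Omega\ell(s_1)\lesssim1+\Psi(w_0)$. By~\eqref{quad} and Lemma~\ref{lem:lyap}(ii), $\int_{s_1}^{T_\delta}a\lesssim\Lambda$. Then~\eqref{slow} gives $1+T_\delta\lesssim(1+s_1)\Lambda^{12}$, so $\ell(T_\delta)\lesssim\ell(s_1)\Lambda^{18}$. The remaining contribution is at most
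\[
 \sqrt5\,\Omega\,\ell(T_\delta)\int_{s_1}^{T_\delta}a\lesssim\bigl(1+\Psi(w_0)\bigr)\Lambda^{19}\lesssim\log^{19}(1/\delta)+\Psi(w_\delta).
\]
The last inequality holds because $\Psi$ is a combination of negative powers.
\end{proof}

\section{Examples}\label{sec:ex}
We now apply Proposition~\ref{prop} to three families of dampings. Since $E$ is nonincreasing, a uniform bound $N(T_\delta)<n$ implies $W_a(n)\le\delta$.

\subsection{ODE for accelerated gradient method}
Let $a=r/t$ with $r\ge3$. Then $A(T_\delta)\lesssim\log(1/\delta)$, and Proposition~\ref{prop} gives $N(T_\delta)\lesssim\delta^{-\gamma/q}$. Since $q/\gamma=p_r$, this proves the upper bound in Theorem~\ref{thm:agm}(i). The following lemma shows that the oscillation lasts as long as this bound allows.

\begin{lemma}\label{lem:long}
Let $0<b\le1$ and $\eps=w^{1+\nu}$. Suppose that $x$ solves $\ddot x+(r/t)\dot x+\varphi_w'(x)=0$ for $t\ge s$, where
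\[
 s\ge b\,\eps^{-1/2},\qquad b\eps\le E(s)\le\eps .
\]
If $w$ is small enough, there is $t\ge s$ with $\varphi_w(x(t))\gtrsim w^q$ and $\int_s^t\sqrt{\varphi_w''(x)}\gtrsim w^{-\gamma}$. The constants and the threshold for $w$ may depend on $b$.
\end{lemma}
\begin{proof}
Let $s_1=Ms$ with a large constant $M$, depending on $b$. By~\eqref{energy}, $E(s_1)\ge M^{-2r}b\eps$, which exceeds $w^q=w\eps$ for small $w$. The argument based on~\eqref{V} gives $E\to0$, so there is $T>s_1$ with $E(T)=w^q$.

On $[s_1,T]$, \eqref{phi} gives $\eps|x|\le5E$ and $\varphi_w(x)-x\varphi_w'(x)\ge-4w^q$. Since $\dot x^2\le2\eps$,
\[
 \frac{|x\dot x|}{t}\le\frac{5\sqrt2}{Mb}\,\frac{s_1}{t}\,E .
\]
Thus $K_1\asymp E$, and~\eqref{K} yields $t\dot K_1\ge-(2r/3+Cs_1/t)K_1-Cw^q$. Multiply by $t^{2r/3-1}\exp(-Cs_1/t)$ and integrate over $[s_1,T]$. This gives $s_1^{2r/3}\eps\lesssim T^{2r/3}w^q$, and hence
\[
 w^{\nu/2}T\gtrsim w^{\nu/2}\eps^{-1/2}w^{-3/(2r)}=w^{-\gamma}.
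\]
Now apply Lemma~\ref{lem:core} on $[T,\e^{1/r}T]$, where $\int a=1$.
\end{proof}

Take the instance $(\varphi_w,1)$ with small $w$, and let $s=\eps^{-1/2}$. By~\eqref{volterra}, $|x(s)-1|\le1/2$, so $\eps/4\le E(s)\le\eps$. Lemma~\ref{lem:long} gives $W_a(cw^{-\gamma})\gtrsim w^q$ for all small $w$. As $W_a$ is nonincreasing, this completes the proof of Theorem~\ref{thm:agm}(i).

\subsection{ODE with optimal damping}
Let $\ell(t)=(1+t)^\theta/5$, where $\theta=(p-1)/(p+1)\le7/9$ and $p=5+3\nu$. This damping is of Type II, with
\[
 \Phi(B)=B^{(p-1)/(2p)},\qquad \Psi(w)=w^{-q/p}.
\]
From $B(T_\delta)\lesssim1/\delta$, we get $A(T_\delta)\lesssim\delta^{-(1-\theta)/(1+\theta)}=\delta^{-1/p}$. Proposition~\ref{prop} then gives $N(T_\delta)\lesssim\delta^{-1/p}$, which proves Theorem~\ref{thm:any}(ii).

\subsection{ODE with optimal damping for a given horizon}
Given $n\ge2$, put $\tau=n^{2+3\nu/2}$ and $\vartheta=(2+3\nu)/(4+3\nu)$, so that $\tau^\vartheta=\tau/n$. Define
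\[
 \ell(t)=\frac15\max\Bigl\{s^\vartheta,\ \frac\tau n\Bigl(\frac s\tau\Bigr)^{3/2}\Bigr\},\qquad s=\min\{1+t,\ n^{6/5}\tau\}.
\]
The two branches meet at $s=\tau$. The first has slope at most $1/5$, and the second at most $\frac3{10}n^{-2/5}$. The second entry of the maximum is at most $sn^{-2/5}\le s^{11/12}$, because $s\le n^{47/10}$. Using $B\ge s\ell$ on each branch, we see that $\ell$ is of Type II, with
\begin{align*}
 \Phi(B)&=B^{(2+3\nu)/(6+6\nu)}+n^{1+3\nu/2}\bigl(B/n^{3+3\nu}\bigr)^{3/5},\\
 \Psi(w)&=w^{-1/3}+n\,(n^3w)^{\nu/2-3(1+\nu)/5}.
\end{align*}

Take $\delta=n^{-3q}$. Then $\Psi(\delta^{1/q})=2n$. At $1+t=n^{6/5}\tau$ we have $5B=n^{3q}$, and $\ell$ is constant afterwards. Therefore $1+T_\delta\lesssim n^{6/5}\tau$. Integrating $a$ over the three ranges of $t$ gives
\[
 A(T_\delta)\lesssim\tau^{1-\vartheta}+n\int_1^\infty u^{-3/2}\dd u+n^{2/5}\lesssim n .
\]
Proposition~\ref{prop} now gives $W_a(Cn)\le n^{-3q}$, with $C$ independent of $n$. Replacing $n$ by $n/C$, and using $W_a\le1/2$ for bounded $n$, proves the upper bound in Theorem~\ref{thm:hor}.

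\section{Discussion}\label{sec:disc}
\subsection{Higher dimensions}
For $d\ge2$, slowness and stiffness can be placed in different coordinates, and no damping improves on the exponent $2$. Define $W_a$ in the same way, with $f''$ replaced by the Hessian. Given $n$, put $t=n+1$ and consider
\[
 f(x)=\frac{x_1^2}{2t^2}+\frac{x_2^2}{2},\qquad x(0)=(1,0,\dots,0).
\]
Here $\rho\ge1$, so $N(t)\ge n$. By~\eqref{energy} we have $|x_1|\le1$, and then~\eqref{volterra} gives $x_1(t)\ge1/2$. Thus $W_a(n)\ge1/(8(n+1)^2)$ for every damping and every $\nu$. The AGM ODE attains this order, since $N(t)\le3t$ and $f(x(t))-f^\star\le2/t^2$~\cite{SBC16}. So $d=1$, the case considered in \cite[Section~5.2]{USM25}, is the only one in which function-dependent time scales can improve the worst-case exponent of this family.

\subsection{Scope of the bounds}
Our theorems concern exact solutions measured in essential time. They do not provide a discrete algorithm with the same rates, which would also require control of the discretization error. Nor do they rule out a scheme whose iterates skip the stiff part of the trajectory.

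The lower bounds are specific to the family~\eqref{hb}. For the scalar gradient flow, $\rho=f''(x)$ and $|f'(x(t))|=|f'(x(1))|\,\e^{-N(t)}$, so its instance-wise rate is exponential. The polynomial barriers above are a cost of inertia. They also use the first-order form in $(x,\dot x)$, in which the damping contributes to $\rho$; a strongly time-dependent change of variables could alter this contribution.

Finally, Theorems~\ref{thm:any} and~\ref{thm:hor} are worst-case statements over $\F_\nu$. We have proved a single-function lower bound only for $a=r/t$ with $r\ge3$.

\section{Conclusions}\label{sec:con}
We determined how much function-dependent time-rescaling can improve the essential convergence rate of heavy-ball ODEs. In one dimension, the AGM ODE gains exactly the H\"older exponent of $f''$, so the cubic rate suggested in~\cite{USM25} is the endpoint $\nu=1$. The best damping has exponent $5+3\nu$, and knowing the horizon adds exactly one. In higher dimensions the exponent remains $2$.

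\appendix
\section{A single function attaining the lower bound}\label{app}
We prove Theorem~\ref{thm:agm}(ii). Let $a=r/t$, so that $\Gamma=t/(r-1)$, and let $x_0=1$. We construct
\[
 f=\lim_{j\to\infty}f_j,\qquad f_j(x)=\sum_{i=1}^jc_i\,\varphi_{w_i}(x-z_i),\qquad 0<c_i\le2^{-i},
\]
such that the intervals $F_j=[z_j-w_j,z_j+w_j]$ are nested. Start with $c_1=z_1=w_1=1/2$. Each $f_j$ vanishes exactly on $F_j\subset[0,1]$. The series and its first two derivatives converge locally uniformly. Hence $(f_j,1)$ and $(f,1)$ are instances, with optimal value $0$.

Suppose that $f_j$ and $c_{j+1}$ have been chosen, and put $\eta=w_j$. We show how to choose $z=z_{j+1}$ and $w=w_{j+1}$.

\paragraph{The trajectory of $f_j$ slows down}
For $x\notin F_j$, convexity gives
\[
 (x-z_j)f_j'(x)\ge\Bigl(1+\frac{\eta}{\operatorname{dist}(x,F_j)}\Bigr)f_j(x).
\]
The trajectory is bounded, so~\eqref{V}, centered at $z_j$, gives $\int_1^\infty tf_j(x)\dd t<\infty$. The derivative of $t^2E$ is $2tf_j(x)-(r-1)t\dot x^2$, so also $\int_1^\infty t\dot x^2\dd t<\infty$. As $E$ is nonincreasing, $t^2E\to0$, and in particular $\operatorname{dist}(x(t),F_j)\to0$. With
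\[
 V_y=\tfrac12(x+\Gamma\dot x-y)^2+\Gamma^2f_j(x),
\]
we can therefore choose $s_0\ge1$ and $y\in F_j$ such that
\begin{equation}\label{rest}
 |x(s_0)-y|<\eta/8,\qquad \sqrt{2V_y(s_0)}<\eta/8 .
\end{equation}

\paragraph{Adding a new core}
Choose $z\in\{z_j-\eta/2,\,z_j+\eta/2\}$ with $|z-y|\ge\eta/2$. Let $w\le\eta/100$ be small, put $\eps=w^{1+\nu}$, and from now on let $x$ be the trajectory of $f_{j+1}$. Since $|f_{j+1}'-f_j'|\le\eps$, the inequalities~\eqref{rest} still hold for small $w$.

Keep $f_j$ in the definition of $V_y$. The computation~\eqref{V} now gives $\dot V_y\le\eps\Gamma\sqrt{2V_y}$. Put $s_1=\sqrt{\eta/(2\eps)}$, which exceeds $s_0$ for small $w$. On $[s_0,s_1]$,
\[
 |x+\Gamma\dot x-y|\le\sqrt{2V_y}\le\eta/8+\eps t^2/4\le\eta/4 .
\]
Together with~\eqref{rest}, this implies $|x-y|\le\eta/4$ on $[s_0,s_1]$. Hence $|x(s_1)-z|\ge\eta/4$, and the energy at $s_1$ is at least $c_{j+1}\varphi_w(\eta/4)$.

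Let $s\ge s_1$ be a time at which the energy equals $c_{j+1}\varphi_w(\eta/4)$. For $t\ge s$ we have $|x-z|\le\eta/4$. The trajectory thus stays in $F_j$ and is driven by $c_{j+1}\varphi_w(\cdot-z)$ alone. Also $\eps\eta/8\le\varphi_w(\eta/4)\le\eps$ by~\eqref{phi}. The change of time $t\mapsto\sqrt{c_{j+1}}\,t$ removes the factor $c_{j+1}$ and preserves the damping $r/t$. So Lemma~\ref{lem:long} applies, with $b$ independent of $w$. It gives a time $\tau_j$ with $f_{j+1}(x(\tau_j))\gtrsim w^q$ and $N(\tau_j)\gtrsim w^{-\gamma}$, where the constants depend on $\eta$ and $c_{j+1}$ but not on $w$.

Since $p_r=q/\gamma$ and $\psi\to\infty$, a sufficiently small $w$ yields a number $n_j\ge j$ such that
\begin{equation}\label{stage}
 N(\tau_j)>n_j,\qquad \psi(n_j)\,n_j^{p_r}f_{j+1}(x(\tau_j))>j .
\end{equation}

\paragraph{Passing to the limit}
The later terms change the first and second derivatives by at most $\sum_{i>j+1}c_i$, and they do not decrease function values. The trajectory on $[0,\tau_j]$ and the value $N(\tau_j)$ depend continuously on such perturbations. We choose each $c_i$ so small that, for every $j$, this tail sum preserves the strict inequalities~\eqref{stage}. This is possible because each $c_i$ is subject to only finitely many restrictions from earlier stages.

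For the limit $f$, we obtain $\psi(N(\tau_j))N(\tau_j)^{p_r}f(x(\tau_j))>j$ for every $j$. Finally, $N(t)\le rt$ implies $\tau_j\to\infty$. \qed

\end{document}
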